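# STRICT ENTROPY MAXIMA AT SEPARATING WEIGHTS OF LAYERED NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Source separation by maximum entropy (ME) is justified if the output entropy has a maximum at the weights of minimal mutual information (MMI). Theis and Lang stated that, for centered sources, certain MMI solutions of a layered network are stationary under ME up to scaling, and they asked whether these points are maxima.

We show that their statement is false. In square tanh networks with hidden layers, stationarity fails for almost all mixing weights, for every bounded source density of finite entropy and every $C^2$ output activation with positive derivative.

We then prove a stronger conclusion for suitable non-smooth outputs. Consider an invertible tanh network of any depth and widths, whose input has a compactly supported density of finite entropy. For one fixed saturating output activation, every MMI solution outside an explicit null set of weights becomes a strict local maximum of the entropy after an affine rescaling of the outputs. Neither centering nor a match between activation and source distribution is needed. If the source densities are bounded below near their endpoints, the arcsine can serve as the activation.

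## 1. INTRODUCTION

Blind source separation (BSS) seeks independent sources behind an observed mixture. MMI does this by minimizing the mutual information of the outputs [3]. ME passes the outputs through a bounded activation function and maximizes their joint entropy [4]. The two principles agree when the activations are the distribution functions of the outputs [5], and some nonlinear algorithms learn these functions [6]. With a fixed activation, ME is maximum likelihood under a source density that is usually wrong.

For linear mixtures, Yang and Amari [7] showed that separating matrices of centered sources are nevertheless stationary up to scaling. The stability of these points is understood as well [8, 9]. Theis and Lang stated the stationarity result for layered networks [1, Theorem 3.2]; see also [2]. They left open whether the points are maxima and whether general MMI solutions can be treated. Recent nonlinear results such as [10] concern identifiability for a known source density, which does not determine what ME does with a wrong one.

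In this paper we first correct [1]: with a hidden layer, smooth output activations move ME away from the solution. We then answer both questions for regular tanh networks with suitable non-smooth outputs. Bounded hidden activations force the outputs to be bounded, so an independent output spans a box. We choose the activation so that moving a face of this box costs entropy at first order, and we prove that every change of the weights moves some face.

The boundary of the support has been used before for linear mixtures [11, 12] and post-nonlinear mixtures [13]. It is also known that discontinuous likelihoods can remain consistent under misspecification [14]. Our statement about the faces is related to the full rank theorem for tanh networks in [15], but we may use each output on only two of its level sets. The proof rests on Ax's theorem [16], which is applied to attention networks in [17].

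## 2. THE MODEL

Let $N\ge2$. The **mixed vector** $X$ in $\mathbb R^N$ has a density, finite entropy $H(X)$ and compact support $K$. The demixing network has $n\ge2$ layers, of widths $N_l\ge N$ with $N_0=N_n=N$:
$$z_0=x,\qquad u_l=W_lz_{l-1}+b_l,\qquad z_l=\sigma(u_l)\quad(l<n),\qquad f_w(x)=u_n .$$
The hidden activation $\sigma$ is $C^2$ and acts componentwise, and $w$ collects all weights and biases. The network is **square** if all $N_l=N$.

We only consider weights for which $f_w$ is injective with invertible derivative on $K$. This is an open condition. For square tanh networks it says that all $W_l$ are invertible.

For a bounded, nondecreasing, absolutely continuous **output activation** $g$, ME maximizes
$$\mathcal H(w):=H\big(g(f_w(X))\big)=H(X)+E\log|\det Df_w(X)|+\sum_iE\log g'\big(f_{w,i}(X)\big).\tag{1}$$
If an output falls with positive probability into an interval where $g$ is constant, then $\mathcal H(w)=-\infty$.

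An **MMI solution** is a weight vector $w$ for which $Y=f_w(X)$ has independent components. A **rescaling** changes $(W_n,b_n)$ so that $Y_i$ becomes $\lambda_iY_i+m_i$ with $\lambda_i\ne0$. It preserves MMI solutions. Every MMI solution has a **normalized** rescaling, in which the support of each $Y_i$ has minimum $-1$ and maximum $1$.

## 3. THE MAIN THEOREM

**Definition 3.1.** *The weights are* **regular** *if the following conditions hold.*

- *(R1) For $l<n$, the matrix $W_l$ has no zero column, and its rows are linearly independent over $\mathbb Q$.*
- *(R2) If $N_{n-1}=N$, each row of $W_n$ has at least two nonzero entries. If $N_{n-1}>N$, no row of $W_n$ is orthogonal to a nonzero vector with entries in $\{0,1,-1\}$.*

Irregular weights lie in countably many hyperplanes, and rescaling preserves regularity. In a square network (R1) is automatic.

We use three output activations. The first is $g_1=\arcsin$ on $[-1,1]$, continued by constants. The second is strictly increasing and is analytic except at $\pm1$:
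$$g_2'(y)=\frac{e^{-y^2}}{\sqrt{1-y^2}}\quad(|y|<1),\qquad g_2'(y)=e^{-y^2}\sqrt{\frac{|y|-1}{|y|+1}}\quad(|y|>1).$$
For the third, enumerate the quadruples $(\beta_+,k_+,\beta_-,k_-)$ of positive rationals by $j=1,2,\dots$. On the $j$-th **block** $[3j-1,3j+1]$ put
$$g_*'(3j+y)=\kappa_j\exp\big(\beta_+e^{-k_+(1-y)}+\beta_-e^{-k_-(1+y)}\big),$$
with $\kappa_j>0$ so small that $g_*'\le2^{-j}$ there. Off the blocks put $g_*'=0$. Then $g_*$ is bounded, nondecreasing and Lipschitz, and it depends on neither the network nor the sources.

**Theorem 3.2.** *Let $\sigma=\tanh$, and let $w^*$ be any regular normalized MMI solution, with output $Y$.*

*(i) For $g=g_*$, some rescaling $w^\circ$ of $w^*$ has finite entropy and satisfies*
$$\mathcal H(w)\le\mathcal H(w^\circ)-|w-w^\circ|$$
*for all $w$ in a neighbourhood of $w^\circ$. This neighbourhood contains no other local maximum of finite entropy.*

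*(ii) Let $g=g_1$, and assume $E[1/(1\pm Y_i)]=\infty$ for all $i$ and both signs. Then $\mathcal H(w^*)$ is finite and*
$$\frac{\mathcal H(w)-\mathcal H(w^*)}{|w-w^*|}\longrightarrow-\infty\qquad(w\to w^*).$$

*(iii) Let $g=g_2$, and assume that each $Y_i$ has a density that is positive and Lipschitz on $[-1,1]$. Then the conclusion of (ii) holds, and $\mathcal H$ is finite near $w^*$.*

The assumption in (ii) holds whenever the densities are bounded away from zero near $\pm1$. The rescaling in (i) selects a block for each output, and this choice depends on the sources. In all three parts every weight may vary, including the diagonal weights that [1] proposes to freeze.

The next theorem shows why we cannot use the smooth outputs of [1]. Take a square network, with $\sigma$ a $C^2$-diffeomorphism of $\mathbb R$ onto a bounded interval $\mathcal I$. Fix a bounded independent source vector $S$ with a density of finite entropy, and let $X=f_w^{-1}(S)$. Write the inverse of the last layer as $z_{n-1}=AS+c$, where $A$ is invertible and $(A,c)$ lies in the open convex set
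$$\mathcal A=\{(A,c):A\operatorname{supp}S+c\subset\mathcal I^N\}.$$
The earlier layers are arbitrary, provided $f_w^{-1}$ is defined on $\operatorname{supp}S$.

Let $\Gamma$ be the derivative of $\mathcal H$ at $w$ in the direction that adds the second row of $(W_{n-1},b_{n-1})$ to the first. This is an off-diagonal derivative in the sense of [1].

**Theorem 3.3.** *Let $g$ be $C^2$ with $g'>0$. Then $\Gamma\ne0$ on a nonempty open subset of $\mathcal A$. If $\sigma$ is analytic, then for almost every $(A,c)\in\mathcal A$:*

- *$\Gamma\neq0$;*
- *no rescaling of $w$ is a strict local maximum of $\mathcal H$;*
- *if $\log g'$ is strictly concave, as for $g=\tanh$, no rescaling of $w$ is a critical point.*

**Example 3.4.** Failure also occurs in the exact setting of [1], with centered sources and no biases. Let $N=n=2$ and $\sigma=g=\tanh$. Let $U$ be uniform on $[-\delta,\delta]^2$ with $\delta$ small, and put
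$$A=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad V=AU,\qquad X=\operatorname{artanh}V .$$
The weights $W_1=I$, $W_2=A^{-1}$ recover $U$, and hence the centered independent vector $\tanh U$ at the output. Differentiating (1) gives
$$\frac{\partial\mathcal H}{\partial(W_1)_{12}}=-2E\Big[X_2\big(V_1+(1-V_1^2)(\tanh U_1-\tanh U_2)\big)\Big]=-2\delta^2+O(\delta^4),$$
because $E[V_1V_2]=\delta^2$ and $E[V_2(U_1-U_2)]=0$. So ME leaves the scaled solutions, contrary to [1, Theorem 3.2]. The proof there treats a matrix $Q$ as constant, although it depends on the value of the source.

## 4. PROOF OF THE MAIN THEOREM

### 4.1. Motion of the faces

Let $w^*$ be a normalized MMI solution. A **face** is a pair $F=(i,s)$ with $s=\pm1$. Let $Y^F$ be $Y$ with its $i$-th component replaced by $s$. By independence, $\operatorname{supp}Y$ is a product set, so $Y^F\in\operatorname{supp}Y$ almost surely.

Near $\operatorname{supp}Y$ define $T_w=f_w\circ f_{w^*}^{-1}$. A weight direction $\dot w$ induces the vector field $v=\frac d{d\tau}T_{w^*+\tau\dot w}|_{\tau=0}$. We call $w^*$ **rigid** if $\dot w=0$ is the only direction with $v_i(Y^F)=0$ almost surely for every face $F=(i,s)$.

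**Lemma 4.1.** *For $\sigma=\tanh$, every regular normalized MMI solution is rigid.*

We defer the proof to section 7. The rest of the proof of Theorem 3.2 uses only rigidity and $\sigma\in C^2$.

Put $\epsilon=|w-w^*|$. There is a constant $C$ such that, for small $\epsilon$, the map $T_w-\mathrm{id}$ is bounded by $C\epsilon$ and is $C\epsilon$-Lipschitz on $\operatorname{supp}Y$, and the determinant term in (1) changes by at most $C\epsilon$. Define
$$t_F=1-sY_i,\qquad d_F=1-sT_{w,i}(Y^F).$$
Thus $t_F$ is the distance of $Y$ from the face, and $d_F$ is the inward displacement of the face. These two variables are independent. Since $|Y-Y^F|=t_F$, we have
$$\big|1-sT_{w,i}(Y)-t_F-d_F\big|\le C\epsilon\,t_F,\qquad|d_F|\le C\epsilon.\tag2$$

By rigidity, $\dot w\mapsto\sum_FE|v_i(Y^F)|$ is a norm. For $\dot w=w-w^*$ we have $d_F=-sv_i(Y^F)+O(\epsilon^2)$. Hence there is $c_0>0$ with
$$\sum_FE|d_F|\ge c_0\epsilon\tag3$$
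for small $\epsilon$. Neither $C$ nor $c_0$ depends on $g$.

Call $w$ **unsaturated** if $f_w(X)\in[-1,1]^N$ almost surely. By continuity, $T_w$ then maps all of $\operatorname{supp}Y$ into the cube, so $d_F\ge0$. Conversely, by (2), $w$ is unsaturated if all $d_F\ge0$. The unsaturated weights therefore contain, near $w^*$, an open cone around the direction that shrinks all outputs.

### 4.2. Proof of Theorem 3.2

**(i)** Put $M=((2N+1)C+2)/c_0$. For a face $F$ and parameters $\beta,k>0$, define
$$\theta_F(t)=\beta e^{-kt},\qquad\Lambda_F=\beta k\,E[e^{-kt_F}],\qquad\Lambda'_F=\beta k\,E[t_Fe^{-kt_F}].$$
Since $0$ is the minimum of the support of $t_F$, the ratio $\Lambda_F'/\Lambda_F$ tends to $0$ as $k\to\infty$. So we can choose rational $k$, and then rational $\beta$, with $\Lambda_F\ge M$ and $\Lambda_F'\le1$.

The two faces of output $i$ now determine a block $j_i$. Let $w^\circ$ be $w^*$ with $3j_i$ added to the $i$-th output bias. We subtract these shifts again in the notation, so that the activation of output $i$ satisfies
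$$\log g'(y)=\text{const}+\sum_{s=\pm1}\theta_{(i,s)}(1-sy)\qquad(|y|\le1).$$
Let $\tilde{\mathcal H}$ be the $C^1$ function obtained by using this expression in (1) for all $y$. Near $w^*$, we have $\mathcal H=\tilde{\mathcal H}$ at unsaturated weights and $\mathcal H=-\infty$ at all others.

The function $\theta_F$ is smooth and decreasing. By (2) and independence,
$$\begin{aligned}E\theta_F\big(1-sT_{w,i}(Y)\big)-E\theta_F(t_F)&\le E\theta_F(t_F+d_F-C\epsilon t_F)-E\theta_F(t_F)\\&=-\Lambda_FEd_F+C\epsilon\Lambda'_F+O(\epsilon^2).\end{aligned}$$
Write $d_F=|d_F|-2d_F^-$, where $d_F^-=\max(-d_F,0)$. Sum over the $2N$ faces, add the determinant term and use (3). For small $\epsilon$ this gives
$$\tilde{\mathcal H}(w)-\tilde{\mathcal H}(w^*)\le-\epsilon+2\sum_F\Lambda_FEd_F^-.\tag4$$
The last sum vanishes at unsaturated weights, which proves the inequality in (i).

Now let $w\ne w^*$ be unsaturated and close to $w^*$, and put $w_\tau=(1-\tau)w+\tau w^*$. On $K$,
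$$f_{w_\tau}=(1-\tau)f_w+\tau f_{w^*}+O(\tau\epsilon^2).$$
So multiplying the outputs of $w_\tau$ by a factor $1-O(\tau\epsilon^2)$ gives unsaturated weights. Since $\tilde{\mathcal H}$ is $C^1$, their entropy exceeds $\mathcal H(w)$ by
$$\tau\big(\mathcal H(w^*)-\mathcal H(w)+o(\epsilon)\big)\ge\tau\epsilon/2 .$$
Letting $\tau\to0$ shows that $w$ is not a local maximum.

**(ii)** On $(-1,1)$ we have $\log g_1'(y)=-\frac12\sum_s\log(1-sy)\ge0$. Also, $\mathcal H\le N\log\pi$ because the output is bounded. Hence $\mathcal H(w^*)$ is finite.

Only unsaturated $w$ need to be considered. For these, (2) gives $1-sT_{w,i}(Y)\ge(1-C\epsilon)(t_F+d_F)$. Therefore
$$\mathcal H(w)-\mathcal H(w^*)\le O(\epsilon)-\tfrac12\sum_FE\log(1+d_F/t_F).$$
By monotone convergence, $d^{-1}E\log(1+d/t_F)\to E[1/t_F]=\infty$ as the number $d$ decreases to $0$. Recall that $0\le d_F\le C\epsilon$ and that $d_F$ is independent of $t_F$. So for any $M$, the last sum is at least $M\sum_FEd_F\ge Mc_0\epsilon$ once $\epsilon$ is small. This proves (ii).

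**(iii)** Here $\log g_2'(y)=-y^2+\frac12\sum_s\theta(1-sy)$, with $\theta(t)=-\operatorname{sgn}(t)\log|t|$. The term $-y^2$ changes (1) by $O(\epsilon)$.

Fix a face and condition on $Y^F$. Let $p$ be the density of $t_F$, continued by constants outside $[0,2]$. The map $t_F\mapsto1-sT_{w,i}(Y)$ is $O(\epsilon)$-close to the identity in $C^1[0,2]$. Its image therefore has density $p+O(\epsilon)$ on an interval $[d_F,2+O(\epsilon)]$.

The function $\theta$ is locally integrable and is bounded near $2$. So the conditional expectation of $\theta$ is finite and changes by
$$-\int_0^{d_F}\theta p\,dt+O(\epsilon)=-p(0)|d_F|\log\frac1{|d_F|}+O(\epsilon)\le-p(0)|d_F|\log\frac1{C\epsilon}+O(\epsilon),$$
for either sign of $d_F$. Taking expectations and using (3), we obtain $\mathcal H(w)-\mathcal H(w^*)\le-c_1\epsilon\log(1/\epsilon)+O(\epsilon)$ with $c_1>0$. ∎

### 4.3. Proof of Theorem 3.3

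Put $h=\sigma^{-1}$, $q=1/h'$ and $\psi_i=g''/g'$. The argument will only use that each $\psi_i$ is continuous. Let $a_1,a_2$ be the first two rows of $A$, and let $\xi=A^{-1}e_1$. The direction defining $\Gamma$ moves the output along
$$v(y)=q(a_1\cdot y+c_1)\,h(a_2\cdot y+c_2)\,\xi .$$
By (1),
$$\Gamma=\mathcal L(v):=E\Big[\operatorname{div}v(S)+\sum_i\psi_i(S_i)v_i(S)\Big].$$
This is continuous in $(A,c)$ and does not depend on the earlier layers.

Suppose that $\Gamma$ vanishes identically. Take any $a_1$, $a_2\ne0$ and $\xi$ with $a_1\cdot\xi=1$ and $a_2\cdot\xi=0$. Complete $a_1,a_2$ to an invertible matrix by rows orthogonal to $\xi$, and multiply all rows by small factors. We get
$$\mathcal L\big(q(c_1+r_1a_1\cdot y)\,h(c_2+r_2a_2\cdot y)\,\xi\big)=0$$
for $c_1,c_2\in\mathcal I$ and small $r_1,r_2$.

As in [18], integrate against test functions $\chi_1(c_1)\chi_2(c_2)$ and differentiate at $r_1=r_2=0$. This yields
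$$\Big(\int q\chi_1^{(j)}\Big)\Big(\int h\chi_2^{(m)}\Big)\,\mathcal L\big((a_1\cdot y)^j(a_2\cdot y)^m\xi\big)=0 .$$
The function $h$ is unbounded on a bounded interval. So it is not a polynomial, and $q$ is not constant. Suitable test functions therefore give
$$\mathcal L\big((a_1\cdot y)^j(a_2\cdot y)^m\xi\big)=0\qquad(j\in\{0,1\},\ m\ge0).\tag5$$

Take $j=0$ and sum the exponential series. Then $\mathcal L(e^{\eta\cdot y}\xi)=0$ whenever $\eta\perp\xi$, and these fields have zero divergence. Choose $\eta=(\eta_1,1,0,\dots,0)$ and $\xi=(1,-\eta_1,0,\dots,0)$. By independence,
$$\rho_1(\eta_1)=\eta_1\rho_2(1),\qquad\text{where }\rho_i(r)=\frac{E[\psi_i(S_i)e^{rS_i}]}{E[e^{rS_i}]}.$$
But $\rho_1$ is bounded, so it vanishes identically. By uniqueness of the Laplace transform, $\psi_1(S_1)=0$ almost surely. Now (5) with $j=1$, $m=0$ and $a_1=\xi=e_1$ reads
$$0=1+E[S_1\psi_1(S_1)]=1,$$
a contradiction. This proves the first claim.

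If $\sigma$ is analytic, then $\Gamma\det A$ extends to a nonzero analytic function on the connected set $\mathcal A$. Its zeros form a null set. The same holds at any fixed rescaling $(\lambda,m)$, which only replaces $\psi_i(y)$ by $\lambda_i\psi_i(\lambda_iy+m_i)$.

The entropy at that rescaling is
$$H(S)+\sum_i\big(\log|\lambda_i|+E\log g'(\lambda_iS_i+m_i)\big),$$
which does not depend on $(A,c)$. Like every function on a Euclidean open set, it has at most countably many strict local maxima. If $\log g'$ is strictly concave, it has at most one critical point for each sign pattern of $\lambda$. The union of the corresponding null sets is null, and the remaining claims follow. ∎

## 5. GENERALIZATIONS

The logistic function is an affine transform of tanh, so Theorem 3.2 applies to it directly. For square networks we can treat further hidden activations. This includes the case in which the mixing map is a tanh network, that is, $\sigma=\operatorname{artanh}$.

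**Proposition 5.1.** *For square networks, the conclusions of Theorem 3.2 also hold in the following cases.*

*(a) The hidden activation is $\operatorname{artanh}$ or $\arctan$, and no row of $W_n$ is a multiple of a rational vector.*

*(b) Regular weights $w^*$ and a normalized independent $Y$ are fixed, $X=f_{w^*}^{-1}(Y)$, and $h=\sigma^{-1}$ belongs to a certain open dense subset of $\{h\in C^2(\mathbb R):h'>0\}$, in the topology of locally uniform $C^2$ convergence.*

*Proof.* It suffices to prove rigidity. For (a), see the end of section 7.

For (b), rigidity means that the determinant $G(h)$ of the quadratic form $\dot w\mapsto\sum_FE\,v_i(Y^F)^2$ is nonzero. The fields $v$ are built from $h$, $1/h'$ and affine maps, so $G$ is continuous.

If $R$ is large and $h=\operatorname{artanh}(\cdot/R)$ on $[-R/2,R/2]$, then all hidden outputs lie inside this interval. The network is then a rescaled tanh network, and $G(h)\ne0$ by Lemma 4.1.

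Analytic functions $h$ are dense, since $\log h'$ can be approximated by polynomials. So $G(h_1)\neq0$ for some analytic $h_1$. For any analytic $h_0$, the function $\tau\mapsto G((1-\tau)h_0+\tau h_1)$ is analytic and not identically zero on $[0,1]$. It is therefore nonzero for arbitrarily small $\tau$, which proves density. ∎

The maximum also persists for finite samples. Let $\hat{\mathcal H}$ be (1) with the expectations replaced by averages over $m$ independent samples.

**Proposition 5.2.** *In the setting of Theorem 3.2(i), let $\hat w$ maximize $\hat{\mathcal H}$ on a fixed, sufficiently small closed ball around $w^\circ$. Then $\hat w\to w^\circ$ in probability. If the densities of the $Y_i$ are bounded away from zero near $\pm1$, then $|\hat w-w^\circ|=O_P(1/m)$.*

*Proof.* We use the notation of section 4.2 and put $\Lambda=\sum_F\Lambda_F$. The gradient of the sample version of $\tilde{\mathcal H}$ converges uniformly on the ball. So with probability tending to one, (4) holds for the sample version with $-3\epsilon/4$ in place of $-\epsilon$.

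For each face, partition the range of $Y^F$, up to a null set, into finitely many cells of positive probability and diameter at most $\delta=1/(8C\Lambda)$. In each cell select the sample with the smallest $t_F$. Let $\eta$ be the largest selected value over all cells and faces. By independence of $t_F$ and $Y^F$, we have $\eta\to0$ in probability, and $\eta=O_P(1/m)$ under the density bound.

If $\hat{\mathcal H}(w)>-\infty$, then (2) gives $d_F\ge-2\eta$ at the selected samples. The Lipschitz bound then gives $d_F^-\le2\eta+C\epsilon\delta$ almost surely. Hence
$$0\le\hat{\mathcal H}(\hat w)-\hat{\mathcal H}(w^\circ)\le-\tfrac12|\hat w-w^\circ|+4\Lambda\eta ,$$
and so $|\hat w-w^\circ|\le8\Lambda\eta$. ∎

## 6. CONCLUSION

In square networks with bounded analytic hidden activations, no smooth output with positive derivative makes ME keep the separating weights of a typical mixture. Centering the sources or freezing diagonal weights does not change this. The outputs constructed here turn every regular MMI solution of a tanh network, after rescaling, into a strict local maximum, under the assumptions of Theorem 3.2.

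These results are local and concern bounded mixtures. We have not shown that ME reaches the maximum from an arbitrary starting point, nor that MMI solutions are globally unique. It would also be useful to know the size of the basin of attraction as a function of the depth.

## 7. APPENDIX: PROOF OF LEMMA 4.1

We use two published results.

**Ax's theorem** [16, Theorem 3]. Let $\phi_1,\dots,\phi_m$ be analytic functions on a ball that are linearly independent over $\mathbb Q$ modulo constants. Then
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(\phi_1,\dots,\phi_m,e^{\phi_1},\dots,e^{\phi_m})\ge m+\operatorname{rank}D\phi .$$

**Sussmann's lemma** [19]. If $L_1,\dots,L_m$ are nonconstant real affine functions, no two equal up to sign, then $1,\tanh L_1,\dots,\tanh L_m$ are linearly independent.

Let $\dot w$ be a direction with $v_i(Y^F)=0$ almost surely for all faces.

**Step 1: choice of a face.** Fix $i$, and let $\omega$ be the $i$-th row of $W_n$. For a sign $s$, let $B_i$ be a small ball in the hyperplane $y_i=s$, centered at a point of the support of $Y^{(i,s)}$. Through $f_{w^*}^{-1}$, all $u_l$ and $z_l$ are analytic functions on $B_i$. So is $v_i$, and it vanishes on a set of positive measure, hence on all of $B_i$.

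On $B_i$ the affine polynomial
$$\ell_i=\omega\cdot z_{n-1}+b_{n,i}-s$$
vanishes. Also, $u_{n-1}$ has rank $N-1\geq1$ there, because $y$ is a function of it.

If $N_{n-1}>N$, take either sign. If $N_{n-1}=N$, take $s\neq b_{n,i}$. In this case $W_n$ is invertible, and $z_{n-1}$ fills an open part of a hyperplane that misses the origin. Hence no two components of $z_{n-1}$ agree up to sign on $B_i$. By (R2), none of them is constant.

**Step 2: every polynomial relation among $z_0,\dots,z_{n-1}$ on $B_i$ is a multiple of $\ell_i$.**

Starting with layer $n-1$ and going down, choose a set $J_l$ of neurons in each hidden layer as follows. For every $l$, the functions $u_\nu$ with $\nu\in J_l\cup\dots\cup J_{n-1}$ are to form a basis, over $\mathbb Q$ and modulo constants, of the span of the components of $u_l,\dots,u_{n-1}$. Put $J=\bigcup_lJ_l$ and
$$\mathbb F_l=\mathbb C\big(z_\nu:\nu\in J_l\cup\dots\cup J_{n-1}\big).$$

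Since $e^{2u_\nu}=(1+z_\nu)/(1-z_\nu)$, all components of $z_l,\dots,z_{n-1}$ are algebraic over $\mathbb F_l$. Consequently all $u_\nu$ are algebraic over $\mathbb F_1(z_0)$. Ax's theorem, applied to the $2u_\nu$ with $\nu\in J$, gives
$$\operatorname{trdeg}_{\mathbb C}\mathbb F_1(z_0)\ge|J|+N-1.\tag6$$

We claim that the generators of $\mathbb F_{n-1}$ are algebraically dependent. Suppose not. Put $t=(u_\nu)_{\nu\in J_{n-1}}$ and write $u_{n-1,k}=L_k(t)$. Here the $L_k$ are real affine functions whose linear parts are rational, with common denominator $p$. The equation
$$\sum_k\omega_k\tanh L_k(t)=s-b_{n,i}$$
is a rational relation among the algebraically independent functions $e^{2t_\nu/p}$. It therefore holds for all real $t$.

Group the nonconstant $L_k$ into classes of functions that are equal up to sign. There is at least one class, since $u_{n-1}$ is not constant. By Sussmann's lemma, each class gives a relation $\sum\pm\omega_k=0$. If $N_{n-1}>N$, this contradicts (R2). If $N_{n-1}=N$, then by Step 1 every $k$ forms a class by itself, so $\omega=0$, again a contradiction. The claim follows.

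The field in (6) has $|J|+N$ generators. By the claim and (6), the components of $z_0$ together with the $z_\nu$, $\nu\in J\setminus J_{n-1}$, are algebraically independent over $\mathbb F_{n-1}$.

Suppose that some hidden neuron is not in $J$, and let $l$ be the lowest layer containing one. Then, for some nonzero rational vector $r$, the function $r\cdot u_l$ is affine in $u_{l+1},\dots,u_{n-1}$ (constant if $l=n-1$). So $r^\top W_lz_{l-1}$ is algebraic over $\mathbb F_l$. But $r^\top W_l\ne0$ by (R1), and the components of $z_{l-1}$ are algebraically independent over $\mathbb F_l$ by the choice of $l$. This is impossible.

Thus $J$ contains all hidden neurons. By (6), the prime ideal of relations among $z_0,\dots,z_{n-1}$ has height at most one. It contains the irreducible polynomial $\ell_i$, so it is generated by $\ell_i$.

**Step 3: the backpropagated terms.** From now on, regard the $z_l$ as indeterminates. Put $\gamma^i_{n-1,k}=(W_n)_{ik}$, and define recursively
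$$Q^i_l(e)=\sum_k\gamma^i_{l,k}(1-z_{l,k}^2)e_k,\qquad\gamma^i_{l-1,k}=Q^i_l(\text{$k$-th column of }W_l).$$
Then $\gamma^i_{l,k}=\partial y_i/\partial z_{l,k}$, and it is a polynomial in $z_{l+1},\dots,z_{n-1}$. We prove the following statement by downward induction on $l$.

$(*)_l$ *Let $e\in\mathbb R^{N_l}$. If for every $i$ the polynomial $Q_l^i(e)$ is congruent modulo $\ell_i$ to a polynomial of degree at most one in $z_l$, then $e=0$.*

Let $l=n-1$. For each row $\omega$ of $W_n$, the quadratic form $\sum_k\omega_ke_kz_{n-1,k}^2$ vanishes on $\omega^\perp$. So it is divisible by $\omega\cdot z_{n-1}$ and has rank at most two. Since the form is diagonal and $\omega$ has at least two nonzero entries, there are only two possibilities:

- $\omega_ke_k=0$ for all $k$;
- $\omega$ has exactly two nonzero entries $\omega_k,\omega_{k'}$, both $e_k$ and $e_{k'}$ are nonzero, and $\omega_k/e_k+\omega_{k'}/e_{k'}=0$.

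If $N_{n-1}>N$, then $\omega$ has at least three entries and all are nonzero, so $e=0$. If $N_{n-1}=N$, let $\tilde e_k=1/e_k$ where $e_k\neq0$, and $\tilde e_k=0$ elsewhere. Both possibilities give $\omega\cdot\tilde e=0$. Hence $W_n\tilde e=0$, and again $e=0$.

Let $l<n-1$. Then $\ell_i$ does not involve $z_l$. Comparing coefficients of $z_{l,k}^2$ gives $e_k\gamma^i_{l,k}\equiv0$ modulo $\ell_i$ for all $i$. The $k$-th column of $W_{l+1}$ is nonzero, so by $(*)_{l+1}$ some $\gamma^i_{l,k}$ is not congruent to zero. Thus $e_k=0$.

**Step 4: conclusion.** By the chain rule and Step 2,
$$v_i=(\dot W_nz_{n-1}+\dot b_n)_i+\sum_{l<n}Q^i_l(\dot W_lz_{l-1}+\dot b_l)\equiv0\pmod{\ell_i}.\tag7$$
Suppose that $(\dot W_l,\dot b_l)\ne0$ for some $l<n$, and take the lowest such $l$. The variables $z_{l-1}$ occur only in the $l$-th term of the sum, and they do not occur in $\ell_i$. Comparing their coefficients and applying $(*)_l$ gives $\dot W_l=0$. All terms other than $Q_l^i(\dot b_l)$ have degree at most one in $z_l$, so $(*)_l$ also gives $\dot b_l=0$. This is a contradiction.

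Only the first term of (7) remains. It is affine, so it is a constant multiple of $\ell_i=y_i-s$. It also vanishes on the opposite face, where $\ell_i=-2s$, so the constant is zero. Hence $\dot w=0$. ∎

**Rigidity in Proposition 5.1(a).** Here $u_l=\tanh z_l$ or $u_l=\tan z_l$, and each $z_{l-1}$ is an invertible affine function of $u_l$. Choose $B_i$ as in Step 1. By the assumption on $W_n$, the components of $z_{n-1}$ are linearly independent over $\mathbb Q$ modulo constants on $B_i$.

Suppose the same holds for the components of $z_l,\dots,z_{n-1}$ together. Apply Ax's theorem to these functions, multiplied by $2$ or by $2\sqrt{-1}$. It shows that $\mathbb C(z_{n-1},u_l,\dots,u_{n-1})$ has transcendence degree at least $N(n-l)+N-1$. Since $\mathbb C(z_{n-1})$ has transcendence degree $N-1$, the components of $u_l,\dots,u_{n-1}$ are algebraically independent over it. The same is then true of $z_{l-1},\dots,z_{n-2}$, and the induction continues down to $l=1$.

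The chain rule expression in (7) holds with $1/(1\mp u_{l,k}^2)$ in place of $1-z_{l,k}^2$. By algebraic independence, it vanishes as a rational function of $u_1,\dots,u_{n-1}$.

Suppose that some hidden layer has nonzero variation, and let $l$ be the lowest one. The matrix $(\gamma^i_{l,k})_{i,k}$ is invertible and does not involve $u_l$. So for each $k$ there is an $i$ with $\gamma^i_{l,k}\ne0$. Then $v_i$ has a pole along $1\mp u_{l,k}^2=0$ unless the affine numerator $(\dot W_lz_{l-1}+\dot b_l)_k$ vanishes identically. Hence $(\dot W_l,\dot b_l)=0$, a contradiction.

Finally, $v_i$ is an affine function of $y$ that vanishes on two parallel hyperplanes. So it is zero, and $\dot w=0$. ∎
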